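# Multi-Attribution Privacy Reduces to Single Attribution for Every Statistical Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-graph differential privacy protects every user to whom a training example is attributed. We determine, up to a logarithmic factor in the privacy parameter, how the attribution network affects every statistical task on i.i.d. examples. First, we assign each example to just one of its users by greedy set cover. Any $\varepsilon$-DP mechanism for this assignment can then be converted into one that protects *all* attributed users with parameter $O(\varepsilon\log(2\Delta|V|/\gamma))$, where $V$ is the set of users and $\Delta$ is the maximum degree. The conversion needs no additional data and changes each output probability by a factor of at most $e^{\gamma}$. A loss of $\Omega(\log n/\log\log n)$ can be necessary for $n$ examples. On networks with a known degree bound, the same conversion also hides the network. Second, we characterize when one network can simulate every private mechanism on another. The cost is, up to a logarithm, the largest ratio between their partial vertex cover numbers. Third, we find the optimal error exponent, up to a logarithm, for testing any two distributions on any network, which answers a question of Arora and Zhang (2026). Finally, we extend the reduction to approximate privacy, with a quadratic loss in $\varepsilon$. The results are information-theoretic, and the conversions are not efficient.

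## 1 Introduction

Differential privacy [11] limits what a released model can reveal about any one person. When each person supplies many i.i.d. examples and no example is shared, the extra examples help far more than group privacy suggests [16, 14, 13]. Messages, co-authored documents and transactions fall outside this theory, because each one concerns several people. Ganesh et al. [12] model such data by a public hypergraph, with a vertex for each user and a hyperedge for each example. Their notion of *fixed-graph differential privacy* protects the contents of all examples attributed to any one user.

Arora and Zhang [2] determined the error of mean estimation on every network, up to logarithms, for worst-case contents. For i.i.d. contents they studied testing between two Bernoulli distributions. Their bounds nearly match on disjoint clusters, but can be far apart on other networks, and they asked which network parameter governs the problem. We answer this as part of three questions:

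- Do shared examples make private learning statistically harder?
- When is one network as good as another for every task?
- What is the optimal testing error on a given network?

**Contributions.** Our results concern i.i.d. contents. Privacy always holds for all inputs.

1. **Reduction to Single Attribution (Section 3).** Every network is equivalent, for every task, to an ordinary user-level problem in which each example has one owner (Theorem 1). The loss in $\varepsilon$ is one logarithm, however many users share an example, and this is optimal up to a $\log\log$ factor. Upper and lower bounds from user-level privacy therefore transfer to arbitrary networks. We also give versions for node-level privacy and for approximate privacy.

2. **A Complete Network Parameter (Section 4.1).** Let $\tau_H(u)$ be the least number of users whose removal from $H$ leaves at most $u$ examples. Simulating all private mechanisms for $H$ on another network $H'$ multiplies $\varepsilon$ by $\max_u\tau_H(u)/\tau_{H'}(u)$, up to a logarithm. Both the upper and the lower bound hold for every pair of networks of equal size (Theorem 6).

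3. **Optimal Testing on Every Network (Section 4.2).** We determine the error exponent of every simple hypothesis test up to a logarithm. For $\mathrm{Ber}(\frac12\pm\beta)$ it is $\sum_i\min\{m_i\beta^2,\ \varepsilon\beta\sqrt{m_i},\ \varepsilon\}$, where the $m_i$ are the block sizes produced by greedy set cover.

**Technical Overview.** The difficulty is that one user's examples can be spread over many owners. In a complete graph, one user can share an example with every owner, so group privacy gives nothing. The proofs use three ideas.

1. **Shuffling protects almost every set of examples.** Suppose a mechanism protects blocks of $s$ examples, and we fill its blocks at random while leaving at least $s$ examples unused. Deleting a random example then changes each output probability by a relative amount of only $O(\varepsilon/\sqrt s)$ in root mean square. These changes form a martingale, so deleting $s$ random examples costs $O(\varepsilon)$. For i.i.d. contents, the examples of any fixed user behave like a random set.

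2. **A max–min formula makes privacy unconditional.** We replace each log-probability by a max–min over deletions of users. The result is Lipschitz on all inputs, and on typical inputs it is unchanged.

3. **Cover numbers control repacking.** A comparison of partial cover numbers is a majorization condition. It lets us repack the examples of one network into the block sizes of another, so that few users cover each block. Secret sharing gives the converse.

### 1.1 Related Work

The closest work is that of Arora and Zhang [2], who use a greedy partition to prove a testing lower bound. We show that this partition also gives upper bounds, for all tasks. Their general upper bound uses contribution bounding, and on regular networks we improve its privacy exponent by as much as $\sqrt\Delta$, up to logarithms.

Gains from independence despite overlap were known for particular problems, notably node-private estimation of the density of a random graph [4, 8]. Recent work gives node-private gradient descent [3] and node-stable graph projections [1]. Those papers design algorithms, while ours compares privacy models.

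Generic conversions from item-level to user-level privacy appear in [14, 5, 13]. They treat disjoint users and do not preserve optimality. For example, the conversion of Ghazi et al. [13] saves a factor $\sqrt m$ with $m$ examples per user, whereas PAC learning allows a factor $m$. We start from an arbitrary user-level mechanism, so we inherit whichever saving the task allows.

Several tools come from earlier work. Extending each log-probability and renormalizing is due to Borgs et al. [4], and our max–min formula is in the spirit of the deletion-based Lipschitz filters of [9, 17]. For approximate privacy we follow [13] in combining deletion stability with propose-test-release [10]. Our single-attribution testing bounds adapt the clamped likelihood ratio analysis of Canonne et al. [6]. Grandoni et al. [15] showed that a fixed assignment of elements to sets covers a random subset nearly optimally. That result is a combinatorial precursor of Theorem 1, and Proposition 4 uses their all-subsets construction.

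## 2 Preliminaries and Problem Formulation

**Notation.** A *network* $H=(V,E)$ has users $V$ and $n=|E|$ nonempty hyperedges, with repetitions allowed. Its maximum degree is $\Delta$. For $T\subseteq V$, let $E(T)$ be the set of hyperedges that meet $T$. For datasets $x,x'\in\mathcal X^E$, let $d_H(x,x')$ be the least $|T|$ such that $x$ and $x'$ agree outside $E(T)$.

Example and output spaces are countable, and logarithms are natural unless marked. We write $\mu\approx_{\varepsilon,\delta}\mu'$ if $\mu(S)\le e^\varepsilon\mu'(S)+\delta$ and $\mu'(S)\le e^\varepsilon\mu(S)+\delta$ for all $S$. We omit $\delta$ when it is zero.

**Definition 1 (Fixed-Graph DP [12]).** A mechanism $\mathcal A$ is *$(\varepsilon,\delta)$-DP on $H$* if $\mathcal A(x)\approx_{\varepsilon,\delta}\mathcal A(x')$ whenever $d_H(x,x')\le1$.

**Definition 2 (Single Attribution).** Let $\Pi$ partition the input positions of $\mathcal A$ into blocks. Then $\mathcal A$ is *$(\varepsilon,\delta)$-DP on $\Pi$* if $\mathcal A(x)\approx_{\varepsilon,\delta}\mathcal A(x')$ whenever $x$ and $x'$ agree outside one block. A partition of $E$ is an *assignment* for $H$ if the hyperedges in each block have a common user.

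Privacy on $\Pi$ is ordinary user-level privacy. Privacy on $H$ implies privacy on every assignment for $H$.

**Definition 3 (Simulation).** Write $\mathcal A(P)$ for the output of $\mathcal A$ when its examples are drawn i.i.d. from $P$. A mechanism $\mathcal B$ *$\gamma$-simulates* $\mathcal A$ if, for every $P$ and every output $y$,
$$e^{-\gamma}\Pr[\mathcal A(P)=y]\le\Pr[\mathcal B(P)=y]\le e^{\gamma}\Pr[\mathcal A(P)=y].$$

Simulation preserves the risk under every nonnegative loss up to a factor $e^{\pm\gamma}$, even when that risk is exponentially small. Throughout, $0<\gamma\le1$.

**Fact 1.** *Suppose $p(x)\in(0,\frac12]$ changes by a factor of at most $e^\varepsilon$ between neighbors. Then releasing a $\mathrm{Ber}(p(x))$ bit is $\varepsilon$-DP.*

Indeed, $1-p(x')\le1-e^{-\varepsilon}p(x)\le(1+\varepsilon)(1-p(x))$.

## 3 Reducing Multi-Attribution to Single Attribution

### 3.1 Greedy Assignment

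> **Algorithm 1** Greedy Assignment
>
> **Require:** Network $H=(V,E)$
> **Ensure:** Assignment $\Pi=(B_1,\dots,B_N)$
>
> 1. Choose a user contained in the largest number of unassigned hyperedges.
> 2. Make these hyperedges the next block $B_i$, and give it *tier* $\lfloor\log_2|B_i|\rfloor$.
> 3. Repeat until every hyperedge is assigned.

The sizes $m_i=|B_i|$ are nonincreasing. We call $(m_1,\dots,m_N)$ the *greedy profile* of $H$.

**Theorem 1 (Reduction to single attribution).** *There is an absolute constant $C$ with the following property. Let $\Pi$ be the greedy assignment of a network $H$, and let $0<\varepsilon\le\frac12$. Every mechanism that is $\varepsilon$-DP on $\Pi$ is $\gamma$-simulated by a mechanism that is $C\varepsilon\log(2\Delta|V|/\gamma)$-DP on $H$.*

For any family of distributions and any nonnegative loss, let $R_H(\varepsilon)$ and $R_\Pi(\varepsilon)$ be the minimax risks under the two privacy constraints. Taking $C\ge3$, we obtain for all $\varepsilon\le1$
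$$R_\Pi(\varepsilon)\ \le\ R_H(\varepsilon)\ \le\ e^\gamma R_\Pi\!\left(\frac{\varepsilon}{C\log(2\Delta|V|/\gamma)}\right).$$

### 3.2 The Simulation Mechanism

We call the input positions of $\mathcal A$ its *slots*.

**Definition 4 (Layout).** A *layout* is a partition of the slots into blocks, which are grouped into $J$ tiers. Tier $j$ has $N_j$ ordered blocks, each with at least $s_j\ge1$ slots. A network whose hyperedges are divided into tiers $E^j$ *fits* the layout if, for every $j$:

- $|E^j|$ is at least the number of slots in tier $j$;
- no user lies in more than $2s_j$ hyperedges of $E^j$.

Every network fits its greedy assignment, with $s_j=2^j$ and $J\le\log_2(2\Delta)$. Indeed, when the first block of tier $j$ was chosen, all of $E^j$ was unassigned, and every user had fewer than $2^{j+1}$ unassigned hyperedges.

A *record* consists of an attribution set, a tier and a content. For a multiset $D$ of records, let $D_{-T}$ be what remains after deleting all records attributed to a user in $T$.

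Define a distribution $F(D)$ as follows. In each tier, take the longest initial run of blocks that the records of that tier can fill. Fill their slots with the contents of distinct, uniformly random records of that tier. Put a fixed dummy value in all other slots. Then $F(D)$ is the output distribution of $\mathcal A$ on this random input.

> **Algorithm 2** Shuffle and Extend
>
> **Require:** Records $D$, a mechanism $\mathcal A$ that is $\varepsilon$-DP on a layout, and $\lambda>0$
>
> 1. For each output $y$ in the common support of the distributions $\mathcal A(x)$, compute
> $$\tilde\ell_y(D)=\max_{T\subseteq V}\ \min_{U\subseteq V}\ \Big\{\log F(D_{-(T\cup U)})(y)+\lambda|U|-\lambda|T|\Big\}.$$
> 2. **Return** $y$ with probability proportional to $\exp\tilde\ell_y(D)$.

Users absent from $D$ help neither the maximum nor the minimum. The algorithm therefore needs no advance knowledge of $V$.

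**Theorem 2 (Transfer).** *There is an absolute constant $C_1$ with the following property. Let $\mathcal A$ be $\varepsilon$-DP on a layout with $J$ tiers, where $0<\varepsilon\le\frac12$. For $\nu\ge1$, let $\mathcal B$ be Algorithm 2 with $\lambda=\varepsilon(C_1J+\log(\nu/\gamma))$.*

*(a) If $D_{-\{v\}}=D'_{-\{v\}}$ for some user $v$, then $\mathcal B(D)\approx_{4\lambda}\mathcal B(D')$.*

*(b) Suppose the network fits the layout and has at most $\nu$ users. Suppose the contents are independent, with law $P_j$ in tier $j$. Then every output probability of $\mathcal B$ is within a factor $e^{\pm\gamma}$ of that of $\mathcal A$, when the slots of each tier $j$ are drawn independently from $P_j$.*

*Proof sketch.* Adding $v$ to $T$ or to $U$ shows that deleting $v$ changes $\tilde\ell_y$ by at most $\lambda$, which gives (a). For (b), condition on the multiset of contents in each tier. The records of $t$ users then form a random set with at most $2ts_j$ elements in tier $j$. A martingale argument shows that deleting them changes $\log F(D)(y)$ by $O(\varepsilon tJ)$, with an exponential tail of scale $\varepsilon$. This tail is summable over all sets of users. The full proof is in Appendix A. □

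Theorem 1 follows by taking the greedy layout and $\nu=|V|$. With a single tier, Algorithm 2 needs no public network at all, and part (a) gives node-level privacy.

**Corollary 3 (Node-level privacy).** *Let $\mathcal A$ be user-level $\varepsilon$-DP for $N$ users with $\Delta$ examples each, where $\varepsilon\le\frac12$, and let $\nu\ge1$. There is one mechanism that is $O(\varepsilon\log(2\nu/\gamma))$-node-DP on all attributed datasets, and that $\gamma$-simulates $\mathcal A$ on every network with at most $\nu$ users, maximum degree at most $\Delta$, and at least $N\Delta$ hyperedges.*

As an application, consider a concept class of probabilistic representation dimension $d$. It can be PAC learned to error $\alpha$ under user-level $\varepsilon$-DP with $\tilde\Theta(d/\varepsilon+d/(\varepsilon\alpha m))$ users holding $m$ examples each [13, Theorem 4]. Hence $\tilde O(\frac d\varepsilon(\Delta+\frac1\alpha))$ examples suffice on every network of degree at most $\Delta$, even under node-level privacy. Here $\tilde O$ also hides logarithmic factors in $\nu$. Group privacy gives only $\tilde O(d\Delta/(\varepsilon\alpha))$.

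**Remark 1 (Selection bias).** Suppose the law of an example depends on one of $K$ public types, as in [2, Section 4.4]. Run Algorithm 1 on each type separately and keep the tiers of different types distinct. Theorem 2 then gives the reduction with loss $O(K\log(2\Delta)+\log(|V|/\gamma))$. The assignment retains every example, so it leaves the type proportions unchanged.

### 3.3 Necessity of the Logarithm

**Proposition 4.** *For infinitely many $n$ there is a network with $n$ hyperedges and at most $n^2$ users that has the following property. For every assignment $\Pi$ and every $\varepsilon\le\frac12$, there is an $\varepsilon$-DP mechanism on $\Pi$ that can be $\gamma$-simulated under $\varepsilon'$-DP on the network only if*
$$\varepsilon'\ge\Omega\!\left(\frac{\log n}{\log\log n}\right)\varepsilon-\gamma.$$

The construction is in Appendix A.4.

### 3.4 Approximate Privacy

**Theorem 5 (Reduction for approximate DP).** *There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon'\le1$ and $0<\delta'\le\frac12$, and set*
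$$\varepsilon=\frac{c_0\,\varepsilon'^2}{\log(2n|V|)\log(1/\delta')},\qquad\delta=\frac{\varepsilon\delta'}{600n^2}.$$
*If $\mathcal A$ is $(\varepsilon,\delta)$-DP on the greedy assignment of $H$, then some $(\varepsilon',\delta')$-DP mechanism $\mathcal B$ on $H$ satisfies $\mathrm{TV}(\mathcal A(P),\mathcal B(P))\le\delta'$ for every $P$.*

*Proof sketch.* We stop the martingale at outputs where the effect of $\delta$ is large, and bound the mass of the stopped outputs separately. This shows that a typical dataset is stable under every deletion of $O(\log(1/\delta')/\varepsilon')$ users. The mechanism privately tests the distance to a stable dataset and then samples from $F$ at a nearest one. See Appendix B. □

For constant $\varepsilon'$ and inverse polynomial $\delta'$, the loss in the privacy parameter is $O(\log^2(2n|V|))$. For small $\varepsilon'$ the dependence is quadratic, as in [13]. We do not know whether this is necessary.

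## 4 Fundamental Limits on Every Network

### 4.1 Comparing Networks

**Definition 5 (Cover Curve).** For $0\le u<n$, let
$$\tau_H(u)=\min\{|T|:\ T\subseteq V,\ |E\setminus E(T)|\le u\}.$$
For networks $H$ and $H'$ with $n$ hyperedges each, let $\rho(H,H')=\max_u\tau_H(u)/\tau_{H'}(u)$.

Both curves equal $1$ at $u=n-1$, so $\rho(H,H')\ge1$.

**Theorem 6 (Comparison of networks).** *Let $H$ and $H'=(V',E')$ have $n$ hyperedges each. Let $\Delta'$ be the maximum degree of $H'$, and let $\rho=\rho(H,H')$.*

*(a) If $\rho\varepsilon\le\frac1{32}$, then every $\varepsilon$-DP mechanism on $H$ is $\gamma$-simulated by an $O(\rho\varepsilon\log(2\Delta'|V'|/\gamma))$-DP mechanism on $H'$.*

*(b) For every $\varepsilon>0$ and $\gamma$, there is an $\varepsilon$-DP mechanism on $H$ that can be $\gamma$-simulated under $\varepsilon'$-DP on $H'$ only if $\varepsilon'\ge\rho\varepsilon-3\gamma$.*

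*Proof sketch.* For (a), we partition the hyperedges of $H$ into blocks whose sizes are the greedy profile of $H'$, so that $O(\rho)$ users cover each block. Group privacy and Theorem 1 finish the proof. For (b), the examples are shares of a secret with threshold $u+1$. Changing the secret then requires changing the data of about $\tau_H(u)$ users. See Appendix C.1. □

With $\gamma=\varepsilon/6$, the cost of simulation lies between $\rho/2$ and $O(\rho\log(\Delta'|V'|/\varepsilon))$. Up to this logarithm, the cover curve determines the difficulty of all tasks, and every point on the curve matters for some task. Hyperedge sizes, clustering and overlap matter only through this curve.

**Remark 2 (Relation to network density).** Arora and Zhang [2] define $c_\beta$ as the least ratio of maximum degree to size over all sets of at least $(1-\beta)n$ hyperedges, and put $c=c_1$. For $0<\beta<1$,
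$$\tau_H\big((1-\beta)n\big)\le\left\lceil\frac1{c_\beta}\log\frac1{1-\beta}\right\rceil,\qquad\tau_H\big((1-\beta)^2n\big)\ge\frac\beta{c_\beta}.$$
The first bound holds because greedy removes at least a $c_\beta$ fraction per step while $(1-\beta)n$ hyperedges remain. The second holds because the users must cover a $\beta$ fraction of the set that attains $c_\beta$. The cover curve is thus a form of their density profile that allows comparisons without a shift in $\beta$.

### 4.2 Optimal Hypothesis Testing

Let $[z]_\varepsilon$ be the projection of $z$ onto $[-\varepsilon,\varepsilon]$. For distributions $p$ and $q$, define
$$\Phi_\varepsilon(p,q)=\sum_z\big(p(z)-q(z)\big)\left[\log\frac{p(z)}{q(z)}\right]_\varepsilon .$$

**Theorem 7 (Testing on every network).** *Let $H$ have greedy profile $(m_i)$, and let $0<\varepsilon\le\frac12$. For distributions $P$ and $Q$, put $\Psi=\sum_i\Phi_\varepsilon(P^{m_i},Q^{m_i})$. Let $\alpha^*$ be the infimum, over $\varepsilon$-DP tests on $H$ between $P^n$ and $Q^n$, of the larger error probability. Then, for an absolute constant $C_2$,*
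$$\frac1{16}e^{-6\Psi}\ \le\ \alpha^*\ \le\ \exp\!\left(1-\frac{\Psi}{C_2\log(2\Delta|V|)}\right).$$

**Corollary 8 (Bernoulli testing).** *For $P=\mathrm{Ber}(\frac12+\beta)$ and $Q=\mathrm{Ber}(\frac12-\beta)$ with $0<\beta\le0.4$,*
$$\Psi=\Theta\Big(\sum_i\psi(m_i)\Big),\qquad\psi(m)=\min\{m\beta^2,\ \varepsilon\beta\sqrt m,\ \varepsilon\}.$$

Both results are proved in Appendix C.2.

**Example 1.** The table gives $\sum_i\psi(m_i)$ for four networks.

| Network | Exponent |
|---|---|
| Star | $\min\{n\beta^2,\ \varepsilon\beta\sqrt n,\ \varepsilon\}$ |
| $k$ equal disjoint hubs | $\min\{n\beta^2,\ \varepsilon\beta\sqrt{nk},\ \varepsilon k\}$ |
| A star and $k-1$ isolated examples | $\psi(n-k+1)+(k-1)\min\{\beta^2,\varepsilon\beta\}$ |
| Uniform and $\Delta$-regular | $\min\{n\beta^2,\ \varepsilon\beta n/\sqrt\Delta,\ \varepsilon n/\Delta\}$, up to $O(\log n)$ |

The second and third networks both have $c=1/k$, yet their exponents can be far apart.

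For the last row, $c=\Delta/n$ [2, Appendix C.1], so greedy produces $N\le1+(n/\Delta)\log n$ blocks. Since $\psi$ is nondecreasing and $\psi(m)/m$ is nonincreasing, the sum lies between $(n/\Delta)\psi(\Delta)$ and $N\psi(\Delta)$. The general test of [2, Theorem 33] has privacy exponent $\Theta(\varepsilon\beta n/\Delta)$ on these networks.

## 5 Conclusion

For i.i.d. contents and pure privacy, protecting every user of an example costs only a logarithmic factor more than protecting one greedily chosen owner. The cover curve determines how networks compare across all tasks, and the greedy profile gives explicit testing rates.

Three questions remain. Algorithm 2 takes exponential time, and it would be useful to know which classes of mechanisms admit an efficient conversion. Theorem 5 loses a square in $\varepsilon$, which might be avoidable. Corollary 3 hides the network only when a single degree bound is used, and we do not know whether a public bound on the cover curve suffices in general.

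## A Detailed Proofs for the Reduction

In Appendices A.1 and A.2, $\mathcal A$ is $(\varepsilon,\delta)$-DP on a layout, with $0<\varepsilon\le\frac12$ and $\delta\ge0$. The network fits the layout, and the contents of its $n$ records are fixed and arbitrary.

For $M\subseteq E$, write $M^j=M\cap E^j$. Given a vector $k=(k_j)$, a *$k$-filling from $M$* maps the slots of the first $k_j$ blocks of each tier $j$ injectively into $M^j$. All other slots hold the dummy value. When such fillings exist, let $F_k(M)$ be the output distribution of $\mathcal A$ on a uniformly random one.

### A.1 The Influence of One Example

Fix $M$, $k$ and a tier $j$, and write $s=s_j$. Assume that either $k_j=0$, or a $k$-filling leaves at least $s$ records of $M^j$ unused. Let $\mu=F_k(M)$, and let $\mu_a=F_k(M\setminus\{a\})$ for $a\in M^j$. We write $\langle h\rangle_S$ for the average of a function $h$ over a set $S$.

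Call an output $y$ *regular* if $\mu(y)>0$ and the ratio $R(a)=\mu_a(y)/\mu(y)$ satisfies
$$|\log R(a)|\le2\varepsilon\ \text{ for all }a\in M^j,\qquad\langle(R-1)^2\rangle_{M^j}\le\frac{49\varepsilon^2}s.\tag{1}$$

**Lemma 9.** *The average of $\mu_a$ over $a\in M^j$ is $\mu$. The outputs that are not regular have $\mu$-mass at most $5n\delta/\varepsilon$.*

*Proof.* If $k_j=0$, then $\mu_a=\mu$ and there is nothing to prove. Otherwise draw a uniform $k$-filling from $M$. Let $G_i$ be the set of records placed in block $i$ of tier $j$, for $i\le k_j$. Let $U$ be the set of unused records in $M^j$. All these sets have size at least $s$.

The distribution $\mu_a$ is the output law conditioned on $a\in U$. Choosing $a$ uniformly from $U$ proves the first claim.

**The first condition in (1).** Exchanging $a$ and $a'$ is a bijection between fillings that avoid $a$ and fillings that avoid $a'$. It changes at most one slot. Hence $\mu_a\approx_{\varepsilon,\delta}\mu_{a'}$, and averaging over $a'$ gives $\mu_a\approx_{\varepsilon,\delta}\mu$. Applying this to the two sets below gives
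$$\mu\{y:R(a)>e^{2\varepsilon}\}\le\frac{\delta}{e^{2\varepsilon}-e^\varepsilon}\le\frac\delta\varepsilon,\qquad\mu\{y:R(a)<e^{-2\varepsilon}\}\le\frac\delta{1-e^{-\varepsilon}}\le\frac{2\delta}\varepsilon.$$
So the first condition fails on $\mu$-mass at most $3n\delta/\varepsilon$.

**An identity for the variance.** Fix $y$ with $\mu(y)>0$ that satisfies the first condition. Put $h=R-1$ and $\sigma^2=\langle h^2\rangle_{M^j}$. Then $\langle h\rangle_{M^j}=0$, $|h|\le4\varepsilon$ and $R\le3$.

Let $f$ be the probability of output $y$ given the filling, divided by $\mu(y)$. Then $\mathbb Ef=1$ and $\mathbb E[f\,\mathbf 1\{a\in U\}]=R(a)\,|U|/|M^j|$. Consequently,
$$\mathbb E[f\langle h\rangle_U]=\langle hR\rangle_{M^j}=\sigma^2,\qquad\mathbb E[f\langle h^2\rangle_U]=\langle h^2R\rangle_{M^j}\le3\sigma^2.\tag{2}$$
Set $w_i=|G_i|/|M^j|$ and $\xi_i=\langle h\rangle_U-\langle h\rangle_{G_i}$. Since $h$ has mean zero on $M^j$, we have $\langle h\rangle_U=\sum_iw_i\xi_i$. Therefore
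$$\sigma^2=\sum_iw_i\,\mathbb E[f\xi_i].\tag{3}$$

**Redrawing one block.** Condition on the filling of all blocks except block $i$ of tier $j$. This fixes $W_i=U\cup G_i$, and $G_i$ is a uniform subset of $W_i$ of a fixed size. Thus $\xi_i$ has conditional mean zero. By the variance formula for sampling without replacement, its conditional variance is
$$\left(\frac1{|U|}+\frac1{|G_i|}\right)\frac1{|W_i|-1}\sum_{a\in W_i}\big(h(a)-\langle h\rangle_{W_i}\big)^2\le\frac4s\langle h^2\rangle_{W_i}.$$

Let $f_i$ be the value of $f$ after block $i$ is redrawn independently from $W_i$. Under the same conditioning, $f_i$ is independent of $\xi_i$ and has the same mean as $f$. In particular, $\mathbb E[f_i\xi_i]=0$.

Put $b_i=(f-e^\varepsilon f_i)_++(f_i-e^\varepsilon f)_+$, so that $|f-f_i|\le(e^\varepsilon-1)f_i+b_i$. Using $e^\varepsilon-1\le1.3\varepsilon$ and $|\xi_i|\le8\varepsilon$, we obtain
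$$\mathbb E[f\xi_i]=\mathbb E[(f-f_i)\xi_i]\le\frac{2.6\varepsilon}{\sqrt s}\,\mathbb E\big[f\langle h^2\rangle_{W_i}^{1/2}\big]+8\varepsilon\,\mathbb Eb_i.\tag{4}$$

**Summing over blocks.** We have $\langle h^2\rangle_{W_i}\le\langle h^2\rangle_U+\langle h^2\rangle_{G_i}$. Also $\sum_iw_i\le1$, and $\sum_iw_i\langle h^2\rangle_{G_i}\le\sigma^2$ for every filling. Cauchy–Schwarz and (2) give
$$\sum_iw_i\,\mathbb E\big[f\langle h^2\rangle_{W_i}^{1/2}\big]\le(3\sigma^2+\sigma^2)^{1/2}=2\sigma.$$
Write $b(y)=\sum_iw_i\mathbb Eb_i$. Equations (3) and (4) now give
$$\sigma^2\le\frac{5.2\,\varepsilon\sigma}{\sqrt s}+8\varepsilon\,b(y).$$
If $b(y)\le\varepsilon/s$, this forces $\sigma\le7\varepsilon/\sqrt s$, so $y$ is regular.

The fillings that define $f$ and $f_i$ differ in one block. Privacy therefore gives $\sum_y\mu(y)b(y)\le2\delta$. By Markov's inequality, $b(y)>\varepsilon/s$ on $\mu$-mass at most $2s\delta/\varepsilon\le2n\delta/\varepsilon$. □

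### A.2 Random Deletions

Fix an integer $t\ge1$ and put $k_j=\max\{N_j-2t-1,0\}$. A *$t$-deletion process* is a sequence $M_0\supset M_1\supset\dots\supset M_q$ of subsets of $E$ of the following form:

- The starting set and the tier of each step are fixed in advance.
- Each step removes a uniformly random remaining record of its tier.
- At the end, $|E^j\setminus M_q|\le2ts_j$ for all $j$.

Write $\mu_i=F_k(M_i)$. If $k_j>0$, at least $(2t+1)s_j-2ts_j=s_j$ records of tier $j$ are unused at every time. So Lemma 9 applies to every step.

**Lemma 10.** *There is an absolute constant $C_0$ with the following property. Let $\mu_0(y)>0$. Let $I\le q$ be a stopping time such that $y$ is regular for the step from $M_i$ to $M_{i+1}$ whenever $i<I$. Then, for $\theta=\pm1/\varepsilon$,*
$$\mathbb E\big(\mu_I(y)/\mu_0(y)\big)^\theta\le e^{2C_0tJ}.$$
*If $\delta=0$, we may take $I=q$.*

*Proof.* On $[e^{-2\varepsilon},e^{2\varepsilon}]$, the second derivative of $r\mapsto r^\theta$ is at most $1.5e^4/\varepsilon^2$. Hence, on this interval,
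$$r^\theta\le1+\theta(r-1)+41(r-1)^2/\varepsilon^2.$$
At a regular step in tier $j$, the ratio $R=\mu_{i+1}(y)/\mu_i(y)$ has conditional mean one. By (1), the conditional mean of $R^\theta$ is at most $1+C_0/s_j$, where $C_0=41\cdot49$. There are at most $2ts_j$ steps in tier $j$, and multiplying these bounds proves the inequality.

If $\delta=0$, Lemma 9 shows that every output of positive probability is regular. □

### A.3 Proof of Theorem 2

Here $\delta=0$, so all the distributions $F(D)$ have the same support. Write $\ell_y(D)=\log F(D)(y)$. Taking $U=\emptyset$ shows that $\exp\tilde\ell_y(D)\le\sum_TF(D_{-T})(y)$. The normalizer $Z(D)=\sum_y\exp\tilde\ell_y(D)$ is therefore finite and positive.

**Privacy.** For any user $v$,
$$\tilde\ell_y(D_{-\{v\}})=\max_T\min_U\big\{\ell_y(D_{-(T\cup U\cup\{v\})})+\lambda|U|-\lambda|T|\big\}.$$
Restricting the maximum in $\tilde\ell_y(D)$ to sets of the form $T\cup\{v\}$ gives $\tilde\ell_y(D)\ge\tilde\ell_y(D_{-\{v\}})-\lambda$. Restricting the minimum to sets of the form $U\cup\{v\}$ gives $\tilde\ell_y(D)\le\tilde\ell_y(D_{-\{v\}})+\lambda$.

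If $D_{-\{v\}}=D'_{-\{v\}}$, it follows that $|\tilde\ell_y(D)-\tilde\ell_y(D')|\le2\lambda$ for every $y$. The same bound then holds for $\log Z$, which proves (a).

**Deleting a fixed set of users.** The law of the contents is invariant under permutations within tiers. Fix arbitrary contents, and let $D$ be obtained by permuting them uniformly and independently within each tier. Expectations below are over this permutation. The distribution $p=F(D)$ does not depend on it.

Fix $T$ with $|T|=t\ge1$. The contents deleted in $D_{-T}$ form a uniformly random set with $|E(T)\cap E^j|\le2ts_j$ elements in each tier $j$. The surviving contents therefore have the law of $M_q$ in a $t$-deletion process started from $M_0=E$.

For both $M=M_0$ and $M=M_q$, the distribution $F$ fills between $k_j$ and $N_j$ blocks of tier $j$. Replacing at most $(2t+1)J\le3tJ$ blocks by dummy values turns it into $F_k(M)$. This changes each log-probability by at most $3tJ\varepsilon$. Lemma 10, applied with both signs of $\theta$, gives
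$$\mathbb E\exp\left(\frac{|\ell_y(D_{-T})-\ell_y(D)|}\varepsilon\right)\le2e^{(2C_0+6)tJ}\le e^{C_1tJ},\qquad C_1=2C_0+7.$$

**All sets of users.** Define
$$\Gamma_y=\max_{T\subseteq V}\big\{|\ell_y(D_{-T})-\ell_y(D)|-\lambda|T|\big\}\ge0.$$
Bounding the maximum by a sum gives
$$\mathbb Ee^{\Gamma_y/\varepsilon}\le\sum_{T\subseteq V}(\gamma/\nu)^{|T|}=(1+\gamma/\nu)^{|V|}\le e^\gamma.$$
Since $2\varepsilon\le1$, Jensen's inequality yields
$$\mathbb Ee^{2\Gamma_y}\le e^\gamma,\qquad\mathbb Ee^{\Gamma_y}\le e^{\gamma/2},\qquad\mathbb E\Gamma_y\le\gamma/2.$$

**Accuracy.** Taking $U=\emptyset$ in the max–min gives $\tilde\ell_y(D)\le\log p(y)+\Gamma_y$. Taking $T=\emptyset$ gives $\tilde\ell_y(D)\ge\log p(y)-\Gamma_y$. It follows that $\mathbb EZ\le e^{\gamma/2}$. By convexity,
$$\mathbb EZ^{-2}\le\mathbb E\Big(\sum_yp(y)e^{-\Gamma_y}\Big)^{-2}\le\sum_yp(y)\,\mathbb Ee^{2\Gamma_y}\le e^\gamma.$$
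Cauchy–Schwarz now gives
$$\Pr[\mathcal B(D)=y]\le p(y)\big(\mathbb Ee^{2\Gamma_y}\cdot\mathbb EZ^{-2}\big)^{1/2}\le e^\gamma p(y),$$
and Jensen's inequality gives
$$\Pr[\mathcal B(D)=y]\ge p(y)\exp\big(-\mathbb E\Gamma_y-\log\mathbb EZ\big)\ge e^{-\gamma}p(y).$$

Finally, average over the contents. Since the network fits, $F(D)$ fills all slots with distinct records. The average of $p$ is therefore the output law of $\mathcal A$ on independent draws from the $P_j$. This proves (b). □

### A.4 Proof of Proposition 4

Fix $m\ge2$ and let $K=\binom{m^2}m$. Take $m^2$ examples, with one user for each $m$-element subset of them. Let $H$ consist of $K$ disjoint copies of this network. Then $n=Km^2$, $|V|=K^2\le n^2$ and $m=\Theta(\log n/\log\log n)$.

Let the contents be bits. Given an assignment $\Pi$, let $Y(x)$ count the blocks that contain a one. Let $\mathcal A$ output $1$ with probability $\frac12e^{-\varepsilon Y(x)}$. By Fact 1, $\mathcal A$ is $\varepsilon$-DP on $\Pi$. On the all-zero dataset it outputs $1$ with probability $\frac12$.

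Now let $X\sim\mathrm{Ber}(1/m)^n$. Each block has some size $b\le m$, and contains a one with probability at least $b/(2m)$. Since $1-e^{-\varepsilon}\ge\varepsilon/2$, independence across blocks gives
$$\Pr[\mathcal A(X)=1]\le\tfrac12e^{-\varepsilon Km/4}.$$

Any $m$ ones in a copy are covered by a single user, and each copy has $m$ ones in expectation. Hence $\mathbb E\,d_H(X,0)\le2K$. If $\mathcal B$ is $\varepsilon'$-DP on $H$, then group privacy and Jensen's inequality give
$$\Pr[\mathcal B(X)=1]\ge e^{-2K\varepsilon'}\Pr[\mathcal B(0)=1].$$
If $\mathcal B$ also $\gamma$-simulates $\mathcal A$, these bounds imply $\varepsilon'\ge m\varepsilon/8-\gamma/K$. □

This network has the same cover curve as $n/m$ disjoint stars of size $m$. So the logarithm in Theorem 6(a) is also necessary up to a $\log\log$ factor.

## B Detailed Proofs for Approximate Privacy

We first bound the effect of a random deletion on the whole output distribution. The setting is that of Appendix A.2, with $\delta>0$ and $M_0=E$.

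**Lemma 11.** *Let $0<\varepsilon_1\le1$, $\delta_1=100n^2\delta/\varepsilon$ and $\zeta=\exp(2C_0tJ-\varepsilon_1/\varepsilon)$. Then $\mu_q\approx_{\varepsilon_1,\delta_1}\mu_0$, except with probability at most $(n+1+2\varepsilon/\delta)\zeta$ over the deletion process.*

*Proof.* We may assume $q\ge1$. Stop an output $y$ at the first time $i\le q$ at which one of the following holds:

(i) $\mu_i(y)$ lies outside $[e^{-\varepsilon_1}\mu_0(y),\,e^{\varepsilon_1}\mu_0(y)]$;

(ii) $i<q$ and $y$ is not regular for the next step.

Let $S_i$ be the set of outputs stopped at time $i$. It is determined by $M_0,\dots,M_i$. Outside $S=\bigcup_iS_i$, the probabilities $\mu_q(y)$ and $\mu_0(y)$ are within a factor $e^{\varepsilon_1}$. It therefore suffices to show that $\mu_0(S)\le\delta_1$ and $\mu_q(S)\le\delta_1$.

**Mass under $\mu_0$.** For $y\in S_i$, the probabilities $\mu_i(y)$ and $\mu_0(y)$ are within a factor $e^{\varepsilon_1+2\varepsilon}\le e^2$. This is immediate for $i=0$, and otherwise holds because $y$ was not stopped at time $i-1$.

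By Lemma 10 and Markov's inequality, an output with $\mu_0(y)>0$ is stopped for reason (i) with probability at most $2\zeta$. So these outputs have total $\mu_0$-mass at most $\delta/\varepsilon$, except with probability $2\zeta\varepsilon/\delta$. Lemma 9 bounds the $\mu_i$-mass stopped for reason (ii) at each time $i<q\le n$. Outside the exceptional event,
$$\sum_i\mu_i(S_i)\le\frac{e^2\delta}\varepsilon+\frac{5n^2\delta}\varepsilon\le\frac{13n^2\delta}\varepsilon.$$
Hence $\mu_0(S)\le13e^2n^2\delta/\varepsilon\le\delta_1$.

**Mass under $\mu_q$.** Condition on $M_0,\dots,M_i$, which fixes $S_i$. The function $x\mapsto\Pr[\mathcal A(x)\in S_i]+\delta/\varepsilon$ changes by a factor of at most $e^\varepsilon$ when one block changes, because $\delta+\delta/\varepsilon\le e^\varepsilon\delta/\varepsilon$. By Fact 1, a constant multiple of it is an output probability of a pure $\varepsilon$-DP mechanism.

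Apply Lemma 10 to that mechanism, with the process started at $M_i$. Except with probability $\zeta$,
$$\mu_q(S_i)\le e^{\varepsilon_1}\big(\mu_i(S_i)+\delta/\varepsilon\big).$$
Taking a union bound over $0\le i\le q$ and summing gives $\mu_q(S)\le3(13n^2+n+1)\delta/\varepsilon\le\delta_1$. □

*Proof of Theorem 5.* Use the greedy layout, and set
$$K=\lceil4\log(1/\delta')/\varepsilon'\rceil,\qquad t=2K+1,\qquad\varepsilon_1=\varepsilon'/8.$$
Then $\delta_1=\delta'/6$. Let $k$ be as in Appendix A.2. Call a dataset $x$ *stable* if $F_k(x_{-T})\approx_{\varepsilon_1,\delta_1}F_k(x)$ for every $T$ with $|T|\le t$.

**Typical datasets are stable.** As in Appendix A.3, we may permute i.i.d. contents within tiers, so that deleting a fixed $T$ becomes a $t$-deletion process. By Lemma 11 and a union bound, the dataset is unstable with probability at most
$$(|V|+1)^t\left(n+1+\frac{1200n^2}{\delta'}\right)e^{2C_0tJ}\cdot e^{-\varepsilon'/(8\varepsilon)}.$$
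Let $\Lambda=\log(2n|V|)\log(1/\delta')/\varepsilon'$. The first three factors have product $e^{O(\Lambda)}$, and the last equals $e^{-\Lambda/(8c_0)}$. For small enough $c_0$ the probability is at most $\delta'/2$. We may also ensure that $\varepsilon\le\frac12$ and $3tJ\varepsilon\le\varepsilon_1$.

**Nearby stable datasets have close outputs.** The inputs that define $F(x)$ and $F_k(x)$ can be coupled to differ in at most $\min\{3tJ,n\}$ blocks. Group privacy gives $F(x)\approx_{\varepsilon_1,\delta_1}F_k(x)$ for every $x$.

If $x$ and $x'$ are stable and agree outside $E(T)$ with $|T|\le t$, then
$$F(x)\approx F_k(x)\approx F_k(x_{-T})=F_k(x'_{-T})\approx F_k(x')\approx F(x').$$
Each of the four steps has parameters $(\varepsilon_1,\delta_1)$. Since $4e^{3\varepsilon_1}\delta_1\le\delta'$, we conclude that
$$F(x)\approx_{\varepsilon'/2,\delta'}F(x').\tag{5}$$

**The mechanism.** Let $x^*$ be a stable dataset nearest to $x$ in $d_H$, and let $d(x)=d_H(x,x^*)$. If $d(x)\le K$ and $d(x)+\mathrm{Lap}(2/\varepsilon')\le K/2$, output a sample from $F(x^*)$. Otherwise output $\bot$. Each tail of the Laplace noise beyond $K/2$ has probability at most $\delta'/2$.

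Let $x$ and $x'$ be neighbors, so that $|d(x)-d(x')|\le1$. If either distance exceeds $K$, both inputs give $\bot$ with probability at least $1-\delta'/2$. Otherwise $d_H(x^*,x'^*)\le t$, so (5) applies to $x^*$ and $x'^*$. The noisy test is $\varepsilon'/2$-DP, and composition gives $(\varepsilon',\delta')$-DP.

With probability at least $1-\delta'$, an i.i.d. input $x$ is stable and passes the test. The mechanism then samples from $F(x)$. The average of $F(x)$ over $x\sim P^n$ is the law of $\mathcal A(P)$, which proves the total variation bound. □

## C Detailed Proofs for the Fundamental Limits

### C.1 Proof of Theorem 6

The next lemma uses the induction from the constructive proof of the Schur–Horn theorem [7].

**Lemma 12.** *Let $G_1,\dots,G_N$ be disjoint sets of sizes $b_1\ge\dots\ge b_N\ge0$. Let $m_1\ge\dots\ge m_N$ be positive integers with the same sum, and suppose that $\sum_{i>t}b_i\le\sum_{i>t}m_i$ for every $t$. Then $\bigcup_iG_i$ can be partitioned into blocks of sizes $m_1,\dots,m_N$, each of which meets at most two of the $G_i$.*

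*Proof.* We use induction on $N$, the case $N=1$ being trivial. The hypotheses give $b_N\le m_N\le m_1\le b_1$. Choose $l<N$ with $b_l\ge m_N\ge b_{l+1}$. Form the last block from all of $G_{l+1}$ and $m_N-b_{l+1}$ elements of $G_l$.

The rest of $G_l$ has size in $[b_{l+1},b_l]$, so the remaining $N-1$ sets are still sorted. For $t<l$, both tail sums have decreased by $m_N$. For $t\ge l$, the new tail of sizes has $N-1-t$ terms, each at most $m_N$, so it is at most $\sum_{t<i<N}m_i$. The induction hypothesis applies. □

**Part (a).** Let $(m_1,\dots,m_N)$ be the greedy profile of $H'$. Put $u_t=\sum_{i>t}m_i$ and $r=\lceil\rho\rceil\le2\rho$. For $1\le t\le N$ we have $\tau_{H'}(u_t)\le t$, and hence $\tau_H(u_t)\le rt$.

For each $l\ge0$, choose a list $T_l$ of $2^l$ users of $H$, with repetitions allowed, that covers as many hyperedges as possible. Concatenate $T_0,T_1,\dots$. The first $4rt$ entries include the whole list $T_l$ with $rt\le2^l<2rt$. They therefore leave at most $u_t$ hyperedges uncovered.

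Cut the concatenation into consecutive groups of $4r$ users. Let $G_i$ be the set of hyperedges first covered by group $i$. Since $u_N=0$, the sets $G_1,\dots,G_N$ partition the hyperedges of $H$. They satisfy $\sum_{i>t}|G_i|\le u_t$, and sorting them by decreasing size preserves these inequalities.

Lemma 12 gives a partition into blocks of sizes $m_1,\dots,m_N$, each covered by at most $8r\le16\rho$ users. By group privacy, an $\varepsilon$-DP mechanism on $H$ is $16\rho\varepsilon$-DP on this partition. Relabel its slots so that the partition becomes the greedy assignment of $H'$. This does not change its output law on i.i.d. data. Since $16\rho\varepsilon\le\frac12$, Theorem 1 completes the proof.

**Part (b).** We use Shamir's secret sharing [18]. Let the integer $u$ attain the maximum that defines $\rho$. Take a large finite field $\mathbb F$, and let $\mathcal X=(\mathbb F\setminus\{0\})\times\mathbb F$. For a polynomial $g$ of degree at most $u$, let $P_g$ be the law of $(a,g(a))$ for a uniform nonzero $a$.

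Let $\mathcal S$ be the set of datasets whose points have distinct first coordinates and lie on one polynomial of degree at most $u$ with constant term $0$. Let $\mathcal A$ output $1$ with probability $\frac12\exp(-\varepsilon\,d_H(x,\mathcal S))$. By Fact 1, it is $\varepsilon$-DP on $H$.

If $g(0)=0$ and $\mathbb F$ is large enough, a sample from $P_g$ lies in $\mathcal S$ with probability at least $e^{-\gamma}$. Thus
$$\Pr[\mathcal A(P_g)=1]\ge\tfrac12e^{-\gamma}.$$
If $g(0)=1$, a sample from $P_g$ agrees with any member of $\mathcal S$ in at most $u$ positions, because distinct polynomials of degree at most $u$ agree at no more than $u$ points. Its distance from $\mathcal S$ is therefore at least $\tau_H(u)$, and
$$\Pr[\mathcal A(P_g)=1]\le\tfrac12e^{-\varepsilon\tau_H(u)}.$$

Choose $\tau_{H'}(u)$ users of $H'$ that leave at most $u$ hyperedges uncovered. For $b\in\{0,1\}$, draw $g$ uniformly subject to $g(0)=b$, and then draw a dataset on $H'$ from $P_g$. The values of $g$ at any $u$ distinct nonzero points are independent and uniform. So the contents of the uncovered hyperedges have the same law for both values of $b$.

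The two datasets can therefore be coupled at distance at most $\tau_{H'}(u)$. For an $\varepsilon'$-DP mechanism on $H'$ that $\gamma$-simulates $\mathcal A$, group privacy gives
$$\tfrac12e^{-2\gamma}\le e^{\varepsilon'\tau_{H'}(u)}\cdot\tfrac12e^{\gamma-\varepsilon\tau_H(u)}.$$
Since $\tau_{H'}(u)\ge1$, this implies $\varepsilon'\ge\rho\varepsilon-3\gamma$. □

### C.2 Proofs of Theorem 7 and Corollary 8

For block $i$ of the greedy assignment $\Pi$, write
$$p_i=P^{m_i},\qquad q_i=Q^{m_i},\qquad g_i=[\log(p_i/q_i)]_\varepsilon,\qquad\Phi_i=\sum|p_i-q_i|\,|g_i|.$$
Then $\Psi=\sum_i\Phi_i$.

**Upper bound.** We have $|p_i-q_i|\ge(1-e^{-|g_i|})\max\{p_i,q_i\}\ge\frac12|g_i|\max\{p_i,q_i\}$. Hence $g_i$ has second moment at most $2\Phi_i$ under both hypotheses. Define
$$Y(x)=\sum_i\Big(g_i(x_{B_i})-\tfrac12\big(\mathbb E_{p_i}g_i+\mathbb E_{q_i}g_i\big)\Big),$$
and answer $P$ with probability $1/(1+e^{-Y/2})$. Changing one block changes $Y/2$ by at most $\varepsilon$, so this test is $\varepsilon$-DP on $\Pi$.

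Under $Q$, the $i$th summand has mean $-\Phi_i/2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, the error probability is at most
$$\mathbb E\min\{1,e^{Y/2}\}\le\mathbb Ee^{Y/8}\le\prod_i\exp\left(-\frac{\Phi_i}{16}+\frac{2\Phi_i}{64}\right)=e^{-\Psi/32}.$$
The same bound holds under $P$ by symmetry.

Now use this test with $\varepsilon/L$ in place of $\varepsilon$, where $L=C\log(2\Delta|V|)\ge1$. We have $\Phi_{\varepsilon/L}\ge\Phi_\varepsilon/L$. Theorem 1 with $\gamma=1$ gives an $\varepsilon$-DP test on $H$ with error at most $\exp(1-\Psi/(32L))$.

**Lower bound.** Let $S_i$ be the set where $|\log(p_i/q_i)|\le\varepsilon$. Define
$$h_i=(p_i/q_i-1)\mathbf 1_{S_i},\qquad a_i=p_i(S_i)-q_i(S_i),\qquad r_i=q_i\cdot(1+h_i-a_i).$$
We have $h_i\ge-\varepsilon$, $a_i\le\varepsilon$ and $\mathbb E_{q_i}h_i=a_i$. So $r_i$ is a probability distribution.

On $S_i$ we have $|h_i|\le2|g_i|$, which gives $\chi^2(r_i\|q_i)\le\mathbb E_{q_i}h_i^2\le2\Phi_i$. Also $p_i-r_i=(p_i-q_i)\mathbf 1_{S_i^c}+a_iq_i$, and $|a_i|\le\sum_{S_i^c}|p_i-q_i|\le\Phi_i/\varepsilon$. Hence $\mathrm{TV}(p_i,r_i)\le\Phi_i/\varepsilon$.

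Couple $X\sim P^n$ and $X'\sim\prod_ir_i$ maximally in each block, independently across blocks. The number $K$ of differing blocks satisfies
$$\mathbb Ee^{\varepsilon K}\le\exp\big((e^\varepsilon-1)\Psi/\varepsilon\big)\le e^{2\Psi}.$$

Let $f(x)$ be the probability that an $\varepsilon$-DP test on $H$ answers $P$. The test is also $\varepsilon$-DP on $\Pi$, so $f(X)\le\sqrt{f(X)}\le\sqrt{e^{\varepsilon K}f(X')}$. Two applications of Cauchy–Schwarz give
$$(\mathbb Ef(X))^2\le e^{2\Psi}\,\mathbb Ef(X'),\qquad(\mathbb Ef(X'))^2\le\prod_i\big(1+\chi^2(r_i\|q_i)\big)\,\mathbb E_{Q^n}f^2\le e^{2\Psi}\,\mathbb E_{Q^n}f.$$
If both error probabilities are at most $\alpha$, then $(1-\alpha)^4\le e^{6\Psi}\alpha$. Either $\alpha>\frac12$ or $(1-\alpha)^4\ge\frac1{16}$, and in both cases $\alpha\ge\frac1{16}e^{-6\Psi}$. □

**Proof of Corollary 8.** Let $p=P^m$, $q=Q^m$ and $a=\beta\sqrt m$, so that $\psi(m)=\min\{a^2,\varepsilon a,\varepsilon\}$. We have $\log(p/q)=\kappa W$, where $W$ is the number of ones minus the number of zeros and $\kappa=\log\frac{1+2\beta}{1-2\beta}=\Theta(\beta)$.

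Removing the projection gives $\Phi_\varepsilon(p,q)\le4m\beta\kappa=O(a^2)$. The quantity $4m\beta\kappa$ is the symmetrized KL divergence, so Pinsker's inequality also gives
$$\Phi_\varepsilon(p,q)\le\varepsilon\|p-q\|_1=O(\varepsilon\min\{a,1\}).$$
Together these show that $\Phi_\varepsilon(p,q)=O(\psi(m))$.

Under $p$, we have $\mathbb EW^2\ge\max\{m,(\mathbb EW)^2\}$ and $\mathbb EW^4=O(m^2+(\mathbb EW)^4)$. By the Paley–Zygmund inequality, $|W|\ge\sqrt m/2$ with constant probability. On that event $|\log(p/q)|=\Omega(a)$, so $|p-q|=\Omega(\min\{a,1\})\,p$. Therefore
$$\Phi_\varepsilon(p,q)=\Omega\big(\min\{a,1\}\min\{a,\varepsilon\}\big)=\Omega(\psi(m)).\qquad\square$$
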